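\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Contextual Stochastic Block Model:\\ A Short Proof of the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Sen \cite{LS} proved that $\lambda^2+\mu^2/\gamma=1$ is the threshold for both detection and weak recovery in the sparse contextual stochastic block model, as conjectured in \cite{DSMM}. We give a short, self-contained proof. Above the threshold, we run a power iteration in which each block of coordinates is updated from an estimate that has never seen that block. An induction on two second moments yields the test and the estimator together. It replaces the limit theorem for cycle counts, the enumeration of intersecting walks and the semidefinite rounding of the original argument.
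\end{abstract}

\section{Introduction}

Community detection asks for a partition of a network into groups of vertices that behave alike. Its standard testing ground is the stochastic block model (SBM) \cite{HLL}, in which the groups are planted and the edges are random. With two symmetric groups and bounded average degree, this model has a phase transition, predicted in \cite{DKMZ} and proved in \cite{MNS15,Mas,MNS18}.

Many networks also carry a feature vector at each vertex, and the \emph{contextual} SBM \cite{YS,DSMM} measures how much these features help. Fix $d>0$, $|\lambda|\le\sqrt d$ and $\mu\ge0$, and let $n,p\to\infty$ with $n/p\to\gamma\in(0,\infty)$. Draw $\sigma$ uniformly from $\{\pm1\}^n$ and, independently, $u\sim\mathcal N(0,I_p)$. The data are the adjacency matrix $\mathbf A$ of a graph on $n$ vertices and an $n\times p$ matrix $\mathbf B$ of covariates. Given $(\sigma,u)$, the entries $A_{ij}$ with $i<j$ and the entries of $\mathbf B$ are all independent, with
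\[
A_{ij}\sim\mathrm{Bernoulli}\Big(\frac{d+\lambda\sqrt d\,\sigma_i\sigma_j}{n}\Big),
\qquad
B_{ij}\sim\mathcal N\Big(\sqrt{\frac{\mu}{n}}\,\sigma_iu_j,\,1\Big).
\]

The critical point is $\lambda^2=1$ for the graph alone, and $\mu^2/\gamma=1$ for the covariates alone \cite{BBP,PWBM}. Deshpande, Sen, Montanari and Mossel \cite{DSMM} predicted that the two signal strengths add, and proved this in the limit of large degree. Lu and Sen \cite{LS} proved it for bounded degree. This article gives a new proof of their threshold, in two parts.
\begin{itemize}
\item[(i)] Above the threshold, we construct one vector that is negligible under the null and correlated with $\sigma$ under the alternative. Its norm is the test statistic, and its truncation is the estimator. The analysis needs only conditional means and variances and the triangle inequality.
\item[(ii)] Below the threshold, we deduce both contiguity and the failure of recovery from one second moment bound. This part is a compact version of standard arguments.
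\end{itemize}

\subsection{Main Results}

Write $\P_{\lambda,\mu}$ for the law of the model. The detection problem is to test $\P_{0,0}$ against $\P_{\lambda,\mu}$ from $(\mathbf A,\mathbf B)$. The next two theorems are Theorems 1 and 2 of \cite{LS}. They are stated there for $d>1$, an assumption we do not use.

\begin{theorem}[Detection]\label{thm:detection}
Consider the laws of $(\mathbf A,\mathbf B)$.
\begin{itemize}
\item[(i)] For $\lambda^2+\mu^2/\gamma<1$, the sequence $\P_{\lambda,\mu}$ is contiguous to $\P_{0,0}$. That is, $\P_{0,0}(\mathcal A_n)\to0$ implies $\P_{\lambda,\mu}(\mathcal A_n)\to0$.
\item[(ii)] For $\lambda^2+\mu^2/\gamma>1$, the two sequences are asymptotically singular. That is, there are events with $\P_{0,0}(\mathcal A_n)\to0$ and $\P_{\lambda,\mu}(\mathcal A_n)\to1$.
\end{itemize}
\end{theorem}

\begin{definition}[Weak Recovery]
Weak recovery is \emph{possible} if some estimator $\hat\sigma(\mathbf A,\mathbf B)\in[-1,1]^n$ satisfies $\liminf_n \frac1n\E_{\lambda,\mu}|\langle\sigma,\hat\sigma\rangle|>0$.
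\end{definition}

\begin{theorem}[Weak Recovery]\label{thm:recovery}
Weak recovery is impossible for $\lambda^2+\mu^2/\gamma<1$ and possible for $\lambda^2+\mu^2/\gamma>1$.
\end{theorem}

The third theorem of \cite{LS} concerns the limit law of the likelihood ratio below the threshold and the reverse contiguity that comes with it. It is a separate result, which we neither use nor reprove.

We now construct the vector behind the positive halves of both theorems. Assume $\lambda^2+\mu^2/\gamma>1$. Throughout, $n$ is sufficiently large, and constants depend only on $d,\lambda,\mu,\gamma$.

Let $V=V_1\sqcup V_2$, where $V_1$ indexes the $n_1=n$ rows of $\mathbf B$ and $V_2$ its $n_2=p$ columns. For $S\subset V$ write $S_i=S\cap V_i$. Collect the latent variables in $x=(\sigma,u)\in\R^V$. Collect the data in the symmetric $V\times V$ matrix $Y$ with
\[
Y_{ab}=\frac{\lambda}{\sqrt d}\Big(A_{ab}-\frac dn\Big)\quad(a\ne b\in V_1),
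\qquad
Y_{ab}=\sqrt{\frac\mu n}\,B_{ab}\quad(a\in V_1,\ b\in V_2),
\]
and with zeros on the diagonal and on $V_2\times V_2$. For distinct $a\in V_i$ and $b\in V_j$,
\begin{equation}\label{eq:W}
\E_{\lambda,\mu}[Y_{ab}\mid x]=\frac{W_{ij}}{n_j}\,x_ax_b,
\qquad\text{where}\quad
W=\begin{pmatrix}\lambda^2&\mu p/n\\ \mu&0\end{pmatrix}.
\end{equation}
Let $\rho$ be the positive root of $\rho^2=\lambda^2\rho+\mu^2p/n$, and let $h=(1,\mu/\rho)^\top$, so that $Wh=\rho h$. The assumption $\lambda^2+\mu^2/\gamma>1$ says exactly that $\lim_n\rho>1$. We may therefore fix an integer $J\ge6$ and a number $r>1$ with $(1-3/J)\rho\ge r$ for all large $n$. Put $T=\lceil4\log n/\log r\rceil$.

The iteration starts from a guess of a few signs. For an integer $1\le k\le\log n$, let $O$ consist of the first $k$ elements of $V_1$ and the first $k$ elements of $V_2$. Let $\nu_1=1$ and $\nu_2=\sqrt{2/\pi}$, so that $\nu_i=\E|x_a|$ for $a\in V_i$. For a guess $s\in\{\pm1\}^O$, define $y^0\in\R^V$ by
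\[
y^0_a=\frac{n_ih_i}{k\nu_i}\,s_a\quad(a\in O_i),\qquad y^0_a=0\quad(a\notin O).
\]

\begin{definition}[Leave-out iteration]\label{def:iteration}
For $S\subset V\setminus O$, set $y^{0,S}=y^0$. For $t\ge1$, split $S$ into $Jt^2$ blocks by a fixed rule that divides each of $S_1,S_2$ as evenly as possible. Let $y^{t,S}$ vanish outside $S$, and for each block $D$ set
\begin{equation}\label{eq:iteration}
y^{t,S}_a=\frac{n_i}{\rho\,|S_i|}\,\big(Y\,y^{t-1,S\setminus D}\big)_a\qquad(a\in D_i,\ i=1,2).
\end{equation}
The output is $y(s)=y^{T,V\setminus O}$.
\end{definition}

We measure a vector $y\in\R^V$ by its overlaps with the signal and its mean squares,
\[
m_i(y)=\frac1{n_i}\sum_{a\in V_i}x_ay_a,\qquad N_i(y)=\frac1{n_i}\sum_{a\in V_i}y_a^2\qquad(i=1,2).
\]
Let $\P^s$ be $\P_{\lambda,\mu}$ conditioned on the guess being correct, that is, on $\operatorname{sign}(x_a)=s_a$ for all $a\in O$. This event has probability $4^{-k}$.

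\begin{proposition}\label{prop:main}
Let $\lambda^2+\mu^2/\gamma>1$. There are constants $C_0,k_0$ such that for all large $n$, all $k_0\le k\le\log n$ and all $s\in\{\pm1\}^O$, the output $y=y(s)$ satisfies
\begin{itemize}
\item[(i)] $\E_{0,0}\,N_1(y)\le C_0\,n^{-3}$;
\item[(ii)] $\E^s\big[(m_1(y)-1)^2\big]\le C_0/k$ and $\E^s N_1(y)\le C_0$.
\end{itemize}
\end{proposition}

In (i), the iteration is still built with the parameters $(\lambda,\mu)$ of the alternative.

\subsection{Related Literature}

For the graph alone, recovery down to the threshold has been obtained from self-avoiding or non-backtracking walks \cite{Mas,MNS18,BLM,AS,HS} and, recently, from the Bethe Hessian \cite{DM}. For the contextual model, Lu and Sen \cite{LS} obtain detection from a joint limit theorem for cycles that mix graph edges with covariates. They obtain recovery from a count of pairs of intersecting walks, followed by the projection and rounding of Hopkins and Steurer \cite{HS}. Gong, Huang and Li \cite{GHL} treat a more general model with several networks, also by analyzing weighted counts of cycles and paths.

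Several of our ingredients are known. Estimating a withheld block from the remaining data is the \emph{successive withholding} of Hajek, Wu and Xu \cite{HWX}; see also \cite{CK,MNS16}. In those works, withholding serves to improve an estimate supplied by another method. Our update is a block version of linearized belief propagation, which was derived for this model in \cite{DSMM}. Its variance recursion is the one behind the Kesten--Stigum bound for branching processes \cite{KS}. Propagation from a few revealed labels is studied in \cite{KMS}.

Below the threshold, we truncate $\|u\|$ as in \cite{LS} and use a subgaussian estimate as in \cite{PWBM}. A similar bound appears in \cite{GHL}. The idea of ruling out recovery with the same second moment is from \cite{BMNN,BMVVX}.

\subsection{Technical Contributions}

What is new, as far as we know, is to nest the withholding to depth $\Theta(\log n)$, with a number of blocks that grows with the level. This makes withholding the whole algorithm, and it removes the combinatorics from the analysis. If unrolled, $y(s)$ is a sum over certain self-avoiding walks, but we never unroll it.

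Suppose that level $t$ uses $q_t$ blocks. Each block is independent of the vector used to update it, so one step is a computation with independent sums. Different blocks are correlated, and we simply add their errors by the triangle inequality, which loses a factor $\sqrt{q_t}$. The mean square $v_t$ and the error $e_t$ in the overlap then obey
\[
v_t\le C+\frac{v_{t-1}}r,\qquad e_t\le e_{t-1}+C\sqrt{\frac{q_tv_t}{n}},\qquad v_0\asymp\frac nk,\quad e_0\asymp\frac1{\sqrt k}.
\]
Two conditions are needed. First, $\sum_t1/q_t$ must be small, so that little data is withheld and $r$ stays above $1$. Second, $\sum_t\sqrt{q_t}\,r^{-t/2}$ must be bounded, so that the errors stay small. Taking the same number of blocks at all $\Theta(\log n)$ levels cannot satisfy both, but $q_t=Jt^2$ does. Under the null, the additive constant in the first recursion is absent, so the iterate dies out. This gives the test.

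\medskip\noindent
\textbf{Organization:} Section~\ref{sec:detection} proves Theorem~\ref{thm:detection}, taking Proposition~\ref{prop:main} for granted. Section~\ref{sec:iteration} proves the proposition. Sections~\ref{sec:below} and~\ref{sec:above} prove the two halves of Theorem~\ref{thm:recovery}.

\section{Detection}\label{sec:detection}

Let $L_{\sigma,u}$ be the density of the data given $(\sigma,u)$ with respect to $\P_{0,0}$. Set
\[
\mathcal S=\{u:\|u\|^2\le p+p^{2/3}\},\qquad L_\sigma=\E_u\big[L_{\sigma,u}\one(u\in\mathcal S)\big].
\]
By Chebyshev's inequality, $\P(u\notin\mathcal S)\to0$.

\begin{lemma}\label{lem:second}
Let $\lambda^2+\mu^2/\gamma<1$. Let $\tau$ be an independent copy of $\sigma$, and let $X=\langle\sigma,\tau\rangle/\sqrt n$. Then
\[
\E_{\sigma,\tau}\Big[(1+X^2)\,\E_{0,0}[L_\sigma L_\tau]\Big]\le C.
\]
\end{lemma}

\begin{proof}
Under $\P_{0,0}$ the observations are independent. Computing entry by entry, and then using $1+z\le e^z$ on the nonnegative factors, we get
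\begin{align*}
\E_{0,0}[L_{\sigma,u}L_{\tau,v}]
&=\exp\Big(\frac\mu n\langle\sigma,\tau\rangle\langle u,v\rangle\Big)\prod_{i<j}\Big(1+\frac{\lambda^2\sigma_i\sigma_j\tau_i\tau_j}{n-d}\Big)\\
&\le\exp\Big(\frac{\mu X}{\sqrt n}\langle u,v\rangle+\frac{\lambda^2n}{n-d}\cdot\frac{X^2}2\Big).
\end{align*}
Drop the restriction $v\in\mathcal S$ and integrate over $v\sim\mathcal N(0,I_p)$. This replaces the first term of the exponent by $\mu^2\|u\|^2X^2/(2n)$. Fix $\lambda^2+\mu^2/\gamma<\kappa<\beta<1$. Since $u\in\mathcal S$, we obtain $\E_{0,0}[L_\sigma L_\tau]\le e^{\kappa X^2/2}$ for large $n$. Finally, $(1+X^2)e^{\kappa X^2/2}\le Ce^{\beta X^2/2}$, and with an independent $G\sim\mathcal N(0,1)$,
\[
\E e^{\beta X^2/2}=\E e^{\sqrt\beta XG}=\E\cosh^n\big(\sqrt{\beta/n}\,G\big)\le\E e^{\beta G^2/2}=(1-\beta)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}]
(i) Lemma~\ref{lem:second} gives $\E_{0,0}[(\E_\sigma L_\sigma)^2]\le C$. By Cauchy--Schwarz, any events $\mathcal A_n$ determined by the data satisfy
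\[
\P_{\lambda,\mu}(\mathcal A_n)\le\P(u\notin\mathcal S)+\E_{0,0}\big[\one_{\mathcal A_n}\E_\sigma L_\sigma\big]\le o(1)+\sqrt{C\,\P_{0,0}(\mathcal A_n)}.
\]

(ii) Take $k=\lfloor\log n\rfloor$, and let $\mathcal A_n$ be the event that $N_1(y(s))\ge1/4$ for some $s$. There are $4^k\le n^2$ guesses. Proposition~\ref{prop:main}(i), Markov's inequality and a union bound give $\P_{0,0}(\mathcal A_n)\le4C_0/n$.

On the other hand, $N_1(y)\ge m_1(y)^2$ by Cauchy--Schwarz. So Proposition~\ref{prop:main}(ii) gives, for every $s$,
\[
\P^s(\mathcal A_n^c)\le\P^s\big(m_1(y(s))<1/2\big)\le4C_0/k.
\]
Averaging over $s$ shows that $\P_{\lambda,\mu}(\mathcal A_n)\to1$.
\end{proof}

\section{Analysis of the iteration}\label{sec:iteration}

For $R\subset V$, let $\F_R$ be the $\sigma$-field generated by the variables $x_b$ and $Y_{bc}$ with $b,c\in R$. The following lemma describes one multiplication by $Y$, seen from outside $R$. We regard $m(y)$ and $N(y)$ as vectors in $\R^2$.

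\begin{lemma}\label{lem:step}
Let $y\in\R^V$ be $\F_R$-measurable and vanish outside $R$. Put $z=Yy$, $f=Wm(y)$ and $g=WN(y)$. Under $\P_{\lambda,\mu}$, the pairs $(x_a,z_a)$ with $a\notin R$ are independent given $\F_R$. For $a\in V_i\setminus R$,
\[
\E[x_az_a\mid\F_R]=f_i,\qquad
\E[z_a^2\mid\F_R]\le f_i^2+g_i,\qquad
\E[x_a^2z_a^2\mid\F_R]\le3f_i^2+g_i.
\]
Under $\P_{0,0}$, we have $\E_{0,0}[z_a^2\mid\F_R]\le g_i$.
\end{lemma}

\begin{proof}
Condition on $\F_R$, which fixes $y$, $f$ and $g$. The collections $(x_a,(Y_{ab})_{b\in R})$ are then independent over $a\notin R$, and each $x_a$ keeps its prior law. This proves the independence. By \eqref{eq:W},
\[
z_a=f_ix_a+\xi_a,\qquad
\xi_a=\sum_{j=1}^2\sum_{b\in R_j}\Big(Y_{ab}-\frac{W_{ij}}{n_j}x_ax_b\Big)y_b.
\]
Given $x_a$ as well, the summands of $\xi_a$ are independent and centered. If $a,b\in V_1$, the variance of $Y_{ab}$ is at most $\frac{W_{11}}{n_1}(1+\lambda x_ax_b/\sqrt d)$. Otherwise it equals $W_{ij}/n_j$. Hence
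\[
\E[\xi_a\mid\F_R,x_a]=0,\qquad\E[\xi_a^2\mid\F_R,x_a]\le g_i+c\,x_a
\]
for some $\F_R$-measurable $c$. The three claims now follow from $\E x_a=\E x_a^3=0$, $\E x_a^2=1$ and $\E x_a^4\le3$.

Under $\P_{0,0}$, the entries $Y_{ab}$ are independent and centered, with variances at most $W_{ij}/n_j$. This gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We consider only the pairs $(t,S)$ that arise when $y^{T,V\setminus O}$ is computed from \eqref{eq:iteration}. Such an $S$ is obtained from $V\setminus O$ by deleting at most one block per level. Since $k+T=O(\log n)$,
\begin{equation}\label{eq:size}
\frac{|S_i|}{n_i}\ge1-\frac k{n_i}-\sum_{j=1}^T\Big(\frac1{Jj^2}+\frac1{n_i}\Big)\ge1-\frac3J\ge\max\Big\{\frac12,\frac r\rho\Big\}.
\end{equation}
By induction on $t$, the vector $y^{t,S}$ is $\F_{O\cup S}$-measurable and vanishes outside $O\cup S$. So for each block $D$ of $S$, Lemma~\ref{lem:step} applies to $y^{t-1,S\setminus D}$ with $R=O\cup(S\setminus D)$. Call the resulting vectors $z^D,f^D,g^D$. The event defining $\P^s$ lies in $\F_R$, so the conclusions of the lemma for $\P_{\lambda,\mu}$ also hold under $\P^s$.

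\medskip\noindent
\textbf{Two sequences.} Let $H=8\max\{1,\mu\}$, so that $H\ge8h_i$. Each $h_i$ is either zero or bounded away from zero, so there is a constant $C_1$ with $\sqrt{3Jh_in/n_i}\le C_1h_i$ for $i=1,2$. Define
\[
v_0=\frac{H(n+p)}k,\quad v_t=H+\frac{v_{t-1}}r,
\qquad\quad
e_0=\frac1{\sqrt k},\quad e_t=e_{t-1}+C_1t\sqrt{\frac{v_t}n}.
\]
Then $v_t\le C(1+nr^{-t}/k)$, and in particular $v_T\le C$. Since $T=O(\log n)$ and $k\le\log n$,
\[
e_T\le\frac1{\sqrt k}+C\sum_{t=1}^Tt\Big(\frac1{\sqrt n}+\frac{r^{-t/2}}{\sqrt k}\Big)\le\frac{C'}{\sqrt k}.
\]
Choose $k_0\ge(C')^2$, so that $e_t\le1$ for all $t\le T$.

\medskip\noindent
\textbf{Under the alternative.} Let $\|\cdot\|_2$ denote the norm of $L^2(\P^s)$. We show by induction on $t$ that, for all $S$ and for $i=1,2$,
\begin{equation}\label{eq:induction}
\E^sN_i(y^{t,S})\le v_th_i,\qquad\big\|m_i(y^{t,S})-h_i\big\|_2\le e_th_i.
\end{equation}
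Since $h_1=1$, the case $t=T$ is part (ii) of the proposition.

For $t=0$, we have $N_i(y^0)=n_ih_i^2/(k\nu_i^2)\le v_0h_i$. Under $\P^s$, the overlap $m_i(y^0)$ is $h_i$ times the average of the $k$ variables $|x_a|/\nu_i$, $a\in O_i$. These are independent, with mean $1$ and variance at most $1$. So \eqref{eq:induction} holds.

Now let $t\ge1$, fix $S$ and $i$, and write $\alpha=|S_i|/n_i$. Thus $y^{t,S}_a=z^D_a/(\alpha\rho)$ for $a\in D_i$. The entries of $W$ are nonnegative and $Wh=\rho h$, so the induction hypothesis gives
\begin{equation}\label{eq:fg}
\|f^D_i-\rho h_i\|_2\le e_{t-1}\rho h_i,\qquad\E^sg^D_i\le v_{t-1}\rho h_i.
\end{equation}
Using $e_{t-1}\le1$, and then $\alpha H\ge4h_i$ and $\alpha\rho\ge r$ from \eqref{eq:size}, we get
\begin{equation}\label{eq:energy}
\E^s\big[(f^D_i)^2+g^D_i\big]\le4\rho^2h_i^2+\rho v_{t-1}h_i\le\alpha\rho^2v_th_i.
\end{equation}
By Lemma~\ref{lem:step} and \eqref{eq:energy}, each of the $\alpha n_i$ coordinates $a\in S_i$ satisfies $\E^s[(y^{t,S}_a)^2]\le v_th_i/\alpha$. This proves the first bound in \eqref{eq:induction}.

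For the second bound, write
\[
m_i(y^{t,S})=\sum_D\frac{|D_i|}{|S_i|}\cdot\frac{f^D_i}\rho+\frac1{\rho|S_i|}\sum_D\Delta_D,
\qquad
\Delta_D=\sum_{a\in D_i}\big(x_az^D_a-f^D_i\big).
\]
The first sum is a convex combination, so by \eqref{eq:fg} it lies within $e_{t-1}h_i$ of $h_i$ in $L^2(\P^s)$. By Lemma~\ref{lem:step}, the terms of $\Delta_D$ are independent and centered given $\F_{O\cup(S\setminus D)}$. The lemma and \eqref{eq:energy} therefore give
\[
\|\Delta_D\|_2^2\le3|D_i|\,\alpha\rho^2v_th_i.
\]
There are at most $Jt^2$ blocks, so $\sum_D\sqrt{|D_i|}\le t\sqrt{J|S_i|}$. By the triangle inequality,
\[
\Big\|\frac1{\rho|S_i|}\sum_D\Delta_D\Big\|_2\le t\sqrt{\frac{3Jv_th_i}{n_i}}\le C_1t\sqrt{\frac{v_t}n}\;h_i=(e_t-e_{t-1})h_i.
\]
This completes the induction.

\medskip\noindent
\textbf{Under the null.} We claim that $\E_{0,0}N_i(y^{t,S})\le v_0r^{-t}h_i$. The case $t=0$ was checked above. If the claim holds at level $t-1$, then $\E_{0,0}\,g^D_i\le\rho v_0r^{-(t-1)}h_i$. Lemma~\ref{lem:step} and $\alpha\rho\ge r$ give
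\[
\E_{0,0}N_i(y^{t,S})\le\alpha\cdot\frac{\rho v_0r^{-(t-1)}h_i}{(\alpha\rho)^2}\le v_0r^{-t}h_i.
\]
Since $v_0\le Cn$ and $r^T\ge n^4$, part (i) of the proposition follows.\qed

\section{Weak Recovery below the Threshold}\label{sec:below}

Let $\lambda^2+\mu^2/\gamma<1$, and consider the data-dependent matrix $M=\E_\sigma[L_\sigma\,\sigma\sigma^\top]$. By Lemma~\ref{lem:second},
\[
\E_{0,0}\|M\|_F^2=\E_{\sigma,\tau}\big[\langle\sigma,\tau\rangle^2\,\E_{0,0}[L_\sigma L_\tau]\big]\le Cn.
\]
Every estimator $\hat\sigma\in[-1,1]^n$ has $\|\hat\sigma\|^2\le n$, so
\[
\E_{\lambda,\mu}\big[\langle\sigma,\hat\sigma\rangle^2\,\one(u\in\mathcal S)\big]=\E_{0,0}\big[\hat\sigma^\top M\hat\sigma\big]\le n\,\E_{0,0}\|M\|_F\le\sqrt C\,n^{3/2}.
\]
It follows that $n^{-2}\,\E_{\lambda,\mu}\langle\sigma,\hat\sigma\rangle^2\le\sqrt{C/n}+\P(u\notin\mathcal S)\to0$. Hence weak recovery is impossible.\qed

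\section{Weak Recovery with the Leave-out Iteration}\label{sec:above}

Let $\lambda^2+\mu^2/\gamma>1$, and put $K=4C_0$. Fix a constant integer $k\ge\max\{k_0,K\}$. Take $s$ to be the all-ones guess, and let $y=y(s)$. Proposition~\ref{prop:main}(ii) gives $\E^sm_1(y)\ge1/2$ and $\E^sN_1(y)\le K/4$. Define
\[
\hat\sigma_a=\max\big\{-1,\min\{1,y_a/K\}\big\}\qquad(a\in V_1).
\]
Then $|y_a-K\hat\sigma_a|\le y_a^2/K$, and therefore
\[
\frac Kn\,\E^s\langle\sigma,\hat\sigma\rangle\ge\E^sm_1(y)-\frac1K\,\E^sN_1(y)\ge\frac14.
\]
The guess is correct with probability $4^{-k}$, so
\[
\frac1n\,\E_{\lambda,\mu}|\langle\sigma,\hat\sigma\rangle|\ge\frac{4^{-k}}{4K}
\]
for all large $n$. This completes the proof of Theorem~\ref{thm:recovery}.\qed

\begin{remark}
The test and the estimator can be computed in polynomial time, by a device borrowed from color coding \cite{AYZ,HS}. The proof uses only two facts about the blocks: there are at most $Jt^2$ of them at level $t$, and $|S_i|\ge(1-3/J)n_i$ throughout. Split $V\setminus O$ once into $JT$ classes, dividing both types evenly. At level $t$, group the classes of $S$ into at most $Jt^2$ blocks of at most $\lceil T/t^2\rceil$ classes each. At most $(1+\pi^2/6)T$ classes are deleted along any branch of the recursion, so both facts still hold. Every $S$ is now a union of classes. Hence there are only $(T+1)2^{JT}=n^{O(1)}$ vectors $y^{t,S}$ to compute for each of at most $n^2$ guesses.
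\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AS} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 71, 2018.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42, 1995.

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.

\bibitem{BMNN} J.~Banks, C.~Moore, J.~Neeman, and P.~Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}, 2016.

\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{BLM} C.~Bordenave, M.~Lelarge, and L.~Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. In \emph{FOCS}, 2015.

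\bibitem{CK} A.~Condon and R.~M. Karp. Algorithms for graph partitioning on the planted partition model. \emph{Random Structures Algorithms}, 18, 2001.

\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84, 2011.

\bibitem{DSMM} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel. Contextual stochastic block models. In \emph{NeurIPS}, 2018.

\bibitem{DM} D.~Dong and T.~McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802, 2026.

\bibitem{GHL} S.~Gong, D.~Huang, and Z.~Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory}, 63, 2017. arXiv:1509.07859.

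\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5, 1983.

\bibitem{HS} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}, 2017.

\bibitem{KMS} V.~Kanade, E.~Mossel, and T.~Schramm. Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.

\bibitem{LS} C.~Lu and S.~Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{J. Mach. Learn. Res.}, 24(54):1--34, 2023. Theorem numbers refer to the November 2020 preprint, arXiv:2011.09841.

\bibitem{Mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.

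\bibitem{MNS15} E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem{MNS16} E.~Mossel, J.~Neeman, and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 26, 2016.

\bibitem{MNS18} E.~Mossel, J.~Neeman, and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 38, 2018.

\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

\bibitem{YS} B.~Yan and P.~Sarkar. Covariate regularized community detection in sparse graphs. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\end{thebibliography}

\end{document}
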